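# How Much Does a Block Erasure Erase? Sharp Bounds for Error-Bounded Codes in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The block erasure channel (BLEC) assumes that a failed block is noticed and that it carries no information. This paper examines the second assumption on the additive white Gaussian noise (AWGN) channel, for links whose block error rate (BLER) is at most a fixed $\varepsilon$ for every transmitted waveform. We ask for the largest payload at which the received signal can be simulated from a BLEC with erasure probability $\varepsilon$, within total variation $\delta\in(0,\varepsilon)$. Under a per-waveform power constraint, with randomized encoding allowed, it is $\sqrt{nV}\,[Q^{-1}(\varepsilon-\delta)-Q^{-1}(\varepsilon)]+o(\sqrt n)$ nats, where $n$ is the blocklength and $V$ the dispersion. We then determine how much a failed block can lack at positive rates. Every codebook of rate $R$ with maximal BLER $\varepsilon$, whatever its power, reaches any fixed BLER $\varepsilon'\in(0,\varepsilon)$ with $\sqrt{n(1-e^{-4R})/2}\,[Q^{-1}(\varepsilon')-Q^{-1}(\varepsilon)]+o(\sqrt n)$ nats of noiseless parity. With a linear amount of parity, it attains Shannon's random-coding exponent for the signal-to-noise ratio (SNR) $e^{2R}-1$. The constant is the best possible, and so is the exponent above the critical rate. The exponent follows from an inequality valid in every dimension: no finitely supported input has a smaller constant-composition Gallager function on $[0,1]$ than the white Gaussian input with the same mutual information.

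**Index Terms**—Finite blocklength, block erasure channel, dispersion, error exponent, Gaussian isoperimetry

## I. Introduction

Protocols above the physical layer usually treat a coded link as a BLEC, in which each packet either arrives intact or is lost. Han *et al.* [1] asked whether the physical layer justifies this model at finite blocklength. For decoders with disjoint spherical decision regions, they found confusions to be much rarer than declared erasures.

This addresses one half of the model. The erasure symbol of a BLEC is also independent of the message, whereas a receiver that declares an erasure still holds the channel output. What remains in that output determines how much a retransmission must supply, and whether an eavesdropper's decoding failure protects anything. For random codes, the central limit theorem gives the answer. For an arbitrary code, the information density is not a sum of independent terms, and the known bounds give only the order of its fluctuations.

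We find the sharp bounds, assuming that the BLER constraint holds for each waveform, as it does in [1].

1. Under a power or rate constraint, the noise asymptotically cannot spread the information density of any encoder more widely than the normal approximation predicts, quantile by quantile (Theorem 1).
2. A power-constrained link can behave as a true BLEC only for payloads of order $\sqrt n$, and we find the exact constant (Theorem 2). Without randomized encoding, the payload is bounded (Corollary 1).
3. Among codebooks of rate $R$, the optimal codes for the SNR $e^{2R}-1$ asymptotically need the most parity to repair their failed blocks. This holds for a fixed target BLER (Theorem 3) and, above the critical rate, for an exponentially small one (Theorem 5). The latter rests on an extremal property of the Gaussian input (Theorem 4).

Sec. II discusses earlier work and Sec. III sets up the model. Sec. IV treats the first two results and Sec. V the third. Sec. VI gives numerical values and Sec. VII concludes. The proofs are in the appendices.

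## II. Related Works

The trade-off between confusions and declared erasures goes back to Forney [2]. Non-exponential and short-block versions appear in [3], [4], and the analysis of [1] is continued in [5], [6]. These works concern the decoder's output. Channel simulation and conversion [7], [8] likewise allow the receiver to know more than it outputs.

The closest predecessor of Theorems 3 and 5 is due to Ahlswede and Dueck [9]. On a discrete memoryless channel, every code whose maximal error probability is bounded away from one has a reliable subcode of nearly the same rate. For Gaussian noise, Polyanskiy and Verdú [10] used the Poincaré inequality to bound the conditional variance of a code's information density by $O(n)$. We follow them in estimating its gradient. Liu, van Handel and Verdú [11] bounded the equivocation by $\sqrt{2n\ln(1/(1-\varepsilon))}+\ln(1/(1-\varepsilon))$, and related Gaussian entropy comparisons appear in [12]. These bounds do not recover the dispersion term [13] or the exponents [14], [15] of optimal codes. Ours recover both.

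Erasures that the sender cannot predict and the receiver cannot see through are also studied in cryptography from one-way noisy communication [16]. Agrawal *et al.* [17] used the fluctuations of the noise to transfer strings obliviously with inverse-polynomial error, and showed that finite channels cannot give negligible error. The direct part of Theorem 2 uses the same effect together with wiretap binning, as in [18]. The main new part is its converse.

Extremes of Gallager's function at a given capacity are known for binary-input symmetric channels [19]. Theorem 4 is a Gaussian counterpart in arbitrary dimension. Its consequence for distance spectra resembles the weight distribution bounds for linear codes that are decodable on the binary erasure channel [20].

## III. Error-Bounded Links and True Erasures

Logarithms are natural. We write $\varphi_n$ for the standard Gaussian density on $\mathbb R^n$, $\Phi$ for the scalar Gaussian distribution function, and $Q=1-\Phi$. The capacity and dispersion at SNR $P$ are
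$$C(P)=\tfrac12\ln(1+P),\qquad V(P)=\tfrac12\left(1-(1+P)^{-2}\right).$$

A *link* has a uniform message $W\in\{1,\dots,M\}$ and a possibly randomized encoder whose output $X$ lies in a bounded subset of $\mathbb R^n$. The receiver sees $Y=X+Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of $(W,X)$. Its decision $\hat W(Y)$ is a message or an erasure. The link is *$\varepsilon$-bounded*, for $0<\varepsilon<1$, if
$$\Pr[\hat W\ne W\mid W,X]\le\varepsilon\quad\text{almost surely.}\tag{1}$$
A *codebook* is a link with a deterministic, injective encoder. For codebooks, (1) is the maximal error criterion.

The decoders of [1] satisfy (1), but we do not restrict the shape of the decision regions. Condition (1) makes the noise responsible for the failures. Under an average constraint, the transmitter could simply discard a fraction of its packets.

Let $p_w$ be the density of $Y$ given $W=w$, and let $p$ be the density of $Y$. The distance of the link from the BLEC is
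$$\Delta_\varepsilon=\inf_{\nu_0,\dots,\nu_M}\frac1M\sum_{w=1}^M d_{\rm TV}\big(p_w,\ \varepsilon\nu_0+(1-\varepsilon)\nu_w\big),\tag{2}$$
where the $\nu_i$ are probability distributions on $\mathbb R^n$. This is the least error with which $Y$ can be simulated from the output of a BLEC with erasure probability $\varepsilon$. The choice $\nu_w=p_w$ shows that $\Delta_\varepsilon\le\varepsilon$ for every link.

Define the information density, its conditional distribution function, and its quantiles by
$$\imath(w;y)=\ln\frac{p_w(y)}{p(y)},\qquad F_{w,x}(t)=\Pr[\imath(w;x+Z)\le t],$$
$$T_{w,x}(u)=\inf\{t:F_{w,x}(t)\ge\Phi(u)\}.$$

Fix $0<P<\infty$. A sequence of links indexed by $n$ is *$P$-confined* if either $\|X\|^2\le nP$ for all $n$, or $X$ takes at most $e^{nC(P)+o(n)}$ values. The second alternative involves no power constraint.

Besides the Brunn–Minkowski and entropy power inequalities, we use the following known facts.

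- **(F1)** Under a standard Gaussian measure, a set of measure $\Phi(u)$ has Gaussian perimeter at least $\varphi_1(u)$ [21]. Moreover, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ (the Poincaré inequality).
- **(F2)** A density on $\mathbb R^n$ with finite variance and Fisher information $nJ$ has differential entropy at least $\frac n2\ln(2\pi e/J)$ (Stam's inequality, see [22]).
- **(F3)** There are $\varepsilon$-bounded codebooks on the sphere $\|x\|^2=nP$ with log-size $nC(P)-\sqrt{nV(P)}\,Q^{-1}(\varepsilon)+O(\ln n)$ [13, Thm. 54]. Let $q_P$ be the $\mathcal N(0,(1+P)I_n)$ density and $j(x;y)=\ln[\varphi_n(y-x)/q_P(y)]$. On this sphere, the law of $[j(x;x+Z)-nC(P)]/\sqrt{nV(P)}$ does not depend on $x$ and tends to $\mathcal N(0,1)$.

## IV. Bound Analysis

### A. Bounds on the Noise Estimate

Let $A=\mathbb E[Z\mid Y]=-\nabla\ln p(Y)$. The estimation error $Z-A$ is orthogonal to $A$ on average. In high dimension, the two are nearly orthogonal in most realizations as well.

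**Lemma 1.** *For every bounded input,* $\mathbb E|\langle Z-A,A\rangle|\le2n^{7/8}$.

*Proof:* See Appendix A. ∎

Confinement prevents the estimate from being short.

**Lemma 2.** *For a $P$-confined sequence and $0<a<(1+P)^{-1/2}$, we have $\Pr[\|A\|\le a\sqrt n]\to0$.*

*Proof:* See Appendix B. ∎

### B. Upper Bound on the Spread of the Information Density

Gradient bounds become quantile bounds through the following form of Ehrhard's rearrangement inequality [23].

**Lemma 3.** *Let $f$ lie in the Sobolev space $W^{1,1}$ of a standard Gaussian measure, and let its law have no atoms. Let $T(u)$ be its $\Phi(u)$-quantile. For $c\ge0$ and $-K\le u\le v\le K$,*
$$T(v)-T(u)\le c(v-u)+\frac{\mathbb E(\|\nabla f\|-c)_+}{\varphi_1(K)}.$$

*Proof:* See Appendix C. ∎

**Theorem 1.** *For every $P$-confined sequence of links and every fixed $K>0$,*
$$\mathbb E\sup_{-K\le u\le v\le K}\Big[T_{W,X}(v)-T_{W,X}(u)-(v-u)\sqrt{nV(P)}\Big]=o(\sqrt n).\tag{3}$$

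*Proof:* See Appendix D. ∎

The supremum is nonnegative, so it is also $o(\sqrt n)$ in probability. The links need not be reliable or operate near capacity. A direct application of Lemma 3 would give $P/(1+P)$ in place of $V(P)$. The improvement comes from Lemma 1, which forces a definite part of the gradient into the radial direction, where the variance of $\|Z\|$ tends to $1/2$.

### C. The Largest Payload of a True Block Erasure Channel

Let $M^*(n,P,\varepsilon,\delta)$ be the largest $M$ among $\varepsilon$-bounded links with $\|X\|^2\le nP$ and $\Delta_\varepsilon\le\delta$.

**Theorem 2.** *For fixed $P>0$ and $0<\delta<\varepsilon<1$,*
$$\ln M^*(n,P,\varepsilon,\delta)=\sqrt{nV(P)}\,\big[Q^{-1}(\varepsilon-\delta)-Q^{-1}(\varepsilon)\big]+o(\sqrt n).\tag{4}$$
*The right-hand side is achievable with a confusion probability that tends to zero.*

Hence, for $\varepsilon$-bounded links of power at most $P$ with $\ln M/\sqrt n\to\infty$, the distance $\Delta_\varepsilon$ tends to its largest possible value $\varepsilon$. Randomization is needed even for the payload in (4), as the next two statements show.

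**Lemma 4.** *For an $\varepsilon$-bounded codebook of size $M$ and any distribution of the message,*
$$H(W\mid Y)\le\kappa:=\frac{1+\sqrt{\ln M}}{1-\varepsilon}.$$

**Corollary 1.** *The size of an $\varepsilon$-bounded codebook with $\Delta_\varepsilon\le\delta<\varepsilon$ is bounded in terms of $\varepsilon$ and $\delta$ alone.*

*Proofs:* See Appendix F. ∎

## V. Sensitivity of the BLER to Added Redundancy

### A. Fixed Target BLER

A *tag* is a map from the messages to $\{1,\dots,B\}$ whose value reaches the receiver without noise. It models parity sent after a block. The BLER of a tag is the least average error probability of decoding $W$ from $Y$ and the tag value.

**Theorem 3.** *Fix $R>0$ and $0<\varepsilon'<\varepsilon<1$. Every sequence of $\varepsilon$-bounded codebooks with $\ln M\le nR+o(n)$ has tags with BLER at most $\varepsilon'$ and*
$$\ln B\le\sqrt{\frac{n(1-e^{-4R})}2}\,\big[Q^{-1}(\varepsilon')-Q^{-1}(\varepsilon)\big]+o(\sqrt n).\tag{5}$$
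*It also contains $\varepsilon'$-bounded subcodes of size at least $M/(2B)$. For some such sequences, neither conclusion holds with a smaller coefficient of $\sqrt n$.*

*Proof:* See Appendix G. ∎

This is the Gaussian form of the Ahlswede–Dueck theorem with its exact second-order term.

### B. Gallager Function versus Mutual Information

For $\rho\ge0$, define
$$E_{\rm G}(\rho,P)=\min_{\theta\ge1}\frac12\left[\frac{\rho P}{\theta+\rho}+(1+\rho)\ln\frac{\theta+\rho}{1+\rho}-\ln\theta\right].\tag{6}$$
This is Gallager's function for the power-constrained Gaussian channel [15, Sec. 7.4]. Shannon's random-coding exponent is
$$E_{\rm r}(R',P)=\max_{0\le\rho\le1}\,[E_{\rm G}(\rho,P)-\rho R'].$$
For $R'$ between the critical rate $\partial_\rho E_{\rm G}(1,P)$ and $C(P)$, codes of power $P$ and rate at least $R'-o(1)$ have average BLER at least $e^{-nE_{\rm r}(R',P)-o(n)}$ [14].

Now let $X$ have any finitely supported distribution $\mu$ on $\mathbb R^n$. Define its *effective SNR* $P_\mu$ by $I(X;X+Z)=nC(P_\mu)$. Its constant-composition Gallager function is
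$$E_\mu(\rho)=\inf_{(v_x)}\big[D+\rho I(X;\tilde Y)\big],\qquad D=\sum_x\mu(x)\,D\big(v_x\,\|\,\varphi_n(\cdot-x)\big),\tag{7}$$
where $\tilde Y$ has density $v_x$ given $X=x$. The quotient $E_\mu(\rho)/\rho$ is also known as the Augustin information of order $1/(1+\rho)$ [24].

**Theorem 4.** *For every $n\ge1$, every finitely supported $\mu$ on $\mathbb R^n$, and $0\le\rho\le1$,*
$$E_\mu(\rho)\ge nE_{\rm G}(\rho,P_\mu).\tag{8}$$

*Proof:* See Appendix H. ∎

Thus the Gaussian input, which has the best random-coding exponent for a given power, has the worst for a given mutual information.

### C. Exponentially Small Target BLER

Since (8) holds in every dimension, it applies to an entire codebook.

**Theorem 5.** *Let $\mathcal X\subset\mathbb R^n$ be an $\varepsilon$-bounded codebook of size $M=e^{nR}$. Put $P=e^{2R}-1$ and take $\kappa$ from Lemma 4.*

*(i) For every integer $B\ge1$, some tag with $B$ values has BLER at most $e^{\kappa-nE_{\rm r}(R',P)}$, where $R'=R-\frac1n\ln B$.*

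*(ii) For every $s\ge1$,*
$$\frac1{M^2}\sum_{x,x'\in\mathcal X}e^{-\|x-x'\|^2/(8s)}\le\Gamma_s:=e^{\kappa-nE_{\rm G}(1,P/s)}.\tag{9}$$
*If $M'$ is a positive integer with $4M'\Gamma_s<1$, then $\mathcal X$ has a $(4M'\Gamma_s)^s$-bounded subcode of size $M'$.*

*(iii) For fixed $R>0$ and $R'$ between the critical rate and $R$, there are $\varepsilon$-bounded codebooks with rates tending to $R$ for which the exponent in (i) cannot be increased.*

*Proof:* See Appendix I. ∎

At a fixed rate, $\kappa=O(\sqrt n)$. Part (ii) therefore gives subcodes of rate $R'>0$ with the expurgated exponent $\sup_{s\ge1}s[E_{\rm G}(1,P/s)-R']$ whenever it is positive. Both classical exponents are obtained from the single assumption that the maximal BLER stays bounded away from one.

## VI. Numerical Results

Take $P=1$, $n=1000$ and $\varepsilon=0.05$. The first two examples evaluate leading terms only and are not guarantees at this blocklength.

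- The normal approximation allows about 454 bits. For $\delta=0.005$, the leading term of (4) is about 1.4 bits.
- For a codebook of rate $1/2$ bit per dimension and $\varepsilon'=10^{-5}$, the leading term of (5) is about 73 bits of parity.
- Equiprobable inputs $\pm1$ in one dimension carry 0.337 nats, so $P_\mu\approx0.961$. At $\rho=1$, the right-hand side of (8) is 0.212. The left-hand side is the cutoff rate $\ln[2/(1+e^{-1/2})]\approx0.219$.

## VII. Conclusion and Outlooks

For error-bounded, power-constrained AWGN links, the BLEC can describe the receiver's knowledge only up to the square-root payload in (4). At positive rates, a failed block typically lacks only $O(\sqrt n)$ nats. The parity that suffices to repair every codebook is governed by the dispersion and the exponent of the Gaussian channel whose capacity equals the code rate.

The remainders in Theorems 1–3 are not explicit, and bounds usable at short blocklengths remain to be found. It would also be interesting to know whether (8) holds for all $\rho>1$, and what replaces these results on discrete channels.

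## Appendix A: Proof of Lemma 1

Let $\hat x(y)=\mathbb E[X\mid Y=y]$. Its Jacobian is $\Sigma(y)=\operatorname{Cov}(X\mid Y=y)$, and its derivatives are bounded because $X$ is bounded. Note that $X-\hat x(Y)=A-Z$.

For fixed $x$, the Laplacian of $y\mapsto\|x-\hat x(y)\|^2$ is
$$2\|\Sigma(y)\|_{\rm F}^2-2\langle x-\hat x(y),\Delta\hat x(y)\rangle.$$
At $(x,y)=(X,Y)$, the second term has mean zero. Since $\Delta\varphi_n(z)=(\|z\|^2-n)\varphi_n(z)$, integration by parts gives
$$2\,\mathbb E\|\Sigma\|_{\rm F}^2=\mathbb E\big[\|Z-A\|^2(\|Z\|^2-n)\big]\le4\sqrt{n(n+2)}\sqrt{2n}\le10n^{3/2}.$$
Here we used Cauchy–Schwarz and $\mathbb E\|Z-A\|^4\le16\,\mathbb E\|Z\|^4$. The identity is a form of the derivative formula for the minimum mean-square error [25]. Its use here is akin to overlap concentration in Bayesian inference [26].

Given $Y$, the variable $\langle Z-A,A\rangle$ has second moment $A^{\mathsf T}\Sigma A\le\|A\|^2\|\Sigma\|_{\rm F}$. Therefore
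$$\mathbb E|\langle Z-A,A\rangle|\le(\mathbb E\|A\|^2)^{1/2}(\mathbb E\|\Sigma\|_{\rm F}^2)^{1/4}\le5^{1/4}n^{7/8}.\qquad∎$$

## Appendix B: Proof of Lemma 2

Let $\mathcal B_r$ be the centered ball of radius $r\sqrt n$, and choose $\sqrt{1+P}<s<1/a$. For large $n$, there is a compact set $\mathcal S$ with $\operatorname{vol}\mathcal S\le\operatorname{vol}\mathcal B_s$ and $\Pr[Y\in\mathcal S]\to1$. Under the power constraint, take $\mathcal S=\mathcal B_s$. Otherwise take the union of the balls $x+\mathcal B_\sigma$ over the values of $X$, with $1<\sigma<s/\sqrt{1+P}$.

By Jensen's inequality, for all $y,z\in\mathbb R^n$,
$$\frac{p(y+z)}{p(y)}=\mathbb E\big[e^{-\langle Z,z\rangle-\|z\|^2/2}\mid Y=y\big]\ge e^{-\langle A(y),z\rangle-\|z\|^2/2}.$$
Put $\mathcal K_t=\{y\in\mathcal S:\|A(y)\|\le a\sqrt n,\ p(y)\ge t\}$. For $r>0$, it follows that
$$\mathcal K_t+\mathcal B_r\subseteq\{p\ge te^{-n(ar+r^2/2)}\}.$$
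Since $\operatorname{vol}\mathcal K_t\le\operatorname{vol}\mathcal B_s$, the Brunn–Minkowski inequality gives $\operatorname{vol}(\mathcal K_t+\mathcal B_r)\ge(1+r/s)^n\operatorname{vol}\mathcal K_t$. Integrating over $t>0$ yields
$$\Pr[Y\in\mathcal S,\ \|A\|\le a\sqrt n]\le e^{n(ar+r^2/2)}(1+r/s)^{-n}.$$
As $a<1/s$, the right-hand side tends to zero for a small fixed $r$. ∎

## Appendix C: Proof of Lemma 3

Let $F$ be the distribution function of $f$, and put
$$\omega(t)=\frac{\mathbf 1\{T(u)<t<T(v)\}}{\varphi_1(\Phi^{-1}(F(t)))}.$$
The coarea formula and (F1) give
$$\mathbb E[\omega(f)\|\nabla f\|]=\int\omega(t)\operatorname{Per}(\{f\le t\})\,dt\ge T(v)-T(u),$$
where Per is the Gaussian perimeter. The variable $F(f)$ is uniform on $[0,1]$, so $\mathbb E\,\omega(f)=v-u$. Also $\omega\le1/\varphi_1(K)$. The claim follows from $\|\nabla f\|\le c+(\|\nabla f\|-c)_+$. ∎

## Appendix D: Proof of Theorem 1

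Here $o_p$ denotes convergence in probability, with $(W,X)$ random as well as the noise.

*The gradient.* Put $A'=\mathbb E[Z\mid W,Y]$ and $\xi=\nabla_y\imath(W;Y)=A-A'$. Each of
$$\langle Z-A,A\rangle,\qquad\langle Z-A',A'\rangle,\qquad\langle A'-A,A\rangle$$
has mean absolute value at most $2n^{7/8}$. For the first, this is Lemma 1. For the second, apply Lemma 1 conditionally on $W$. The third is the conditional expectation of the first given $(W,Y)$. Consequently,
$$\|\xi\|^2=\|A'\|^2-\|A\|^2+o_p(n),\qquad\langle\xi,Z\rangle=-\|\xi\|^2+o_p(n).$$

We have $\|A'\|^2\le\mathbb E[\|Z\|^2\mid W,Y]=n+o_p(n)$, while Lemma 2 gives $\|A\|^2\ge n/(1+P)-o_p(n)$. Set $\beta=\|\xi\|^2/n$, and let $\xi_{\rm r}=\langle\xi,Z\rangle/\|Z\|$ be the radial component of $\xi$. Then
$$\beta\le\frac P{1+P}+o_p(1),\qquad\frac{\xi_{\rm r}^2}n=\beta^2+o_p(1).\tag{10}$$

*A change of variables.* Let $F_{\chi_n}$ be the distribution function of $\|Z\|$, and put $\tau=F_{\chi_n}^{-1}\circ\Phi$. Thus $\tau(g)$ is the decision radius of [1] at BLER $Q(g)$. Represent the noise as
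$$Z=\tau(G_0)\,G/\|G\|,\qquad(G_0,G)\sim\mathcal N(0,I_{1+n}).$$
Applying (F1) to balls gives $0<\tau'\le1$. By Stirling's formula, the density of $\|Z\|-\sqrt n$ converges locally uniformly to that of $\mathcal N(0,1/2)$. Hence $\tau'(G_0)=2^{-1/2}+o_p(1)$.

Let $f_{w,x}(G_0,G)=\imath(w;x+Z)$. The chain rule and (10) give
$$\frac{\|\nabla f_{W,X}\|^2}n=\frac{\|Z\|^2}{\|G\|^2}\cdot\frac{\|\xi\|^2-\xi_{\rm r}^2}n+\tau'(G_0)^2\,\frac{\xi_{\rm r}^2}n=\beta-\frac{\beta^2}2+o_p(1).$$
The function $\beta-\beta^2/2$ increases on $[0,1]$ and equals $V(P)$ at $\beta=P/(1+P)$. The last expression is therefore at most $V(P)+o_p(1)$.

Moreover, $\|\nabla f_{W,X}\|\le\|\xi\|\max\{1,\|Z\|/\|G\|\}$. For $n\ge5$, the fourth moments of $\|\xi\|/\sqrt n$ and $\|Z\|/\|G\|$ are bounded by absolute constants. Thus $\|\nabla f_{W,X}\|/\sqrt n$ is bounded in $L^2$, and uniform integrability gives
$$\mathbb E\big(\|\nabla f_{W,X}\|-\sqrt{nV(P)}\big)_+=o(\sqrt n).\tag{11}$$

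*The quantiles.* For fixed $(w,x)$, the map $z\mapsto\imath(w;x+z)$ is Lipschitz and real-analytic. If it is constant, the supremum in (3) is zero. Otherwise its law has no atoms. The function $f_{w,x}$ is smooth off the line $\{G=0\}$, which has codimension at least two, and both it and its gradient are integrable. It therefore lies in $W^{1,1}$. Apply Lemma 3 with $c=\sqrt{nV(P)}$, average over $(W,X)$, and use (11). ∎

## Appendix E: Proof of Theorem 2

Write $C=C(P)$, $V=V(P)$ and $\imath=\imath(W;Y)$.

*Converse.* Take any sequence of admissible links and a small $\eta>0$. Put $v=\Phi^{-1}(\varepsilon+\eta)$ and $u=\Phi^{-1}(\varepsilon-\delta-\eta)$.

The posterior probability of $w$ given $y$ is $e^{\imath(w;y)}/M$. Conditioning on $Y$ thus gives $\Pr[\hat W=W,\ \imath\le\ln(M/n)]\le1/n$. By (1) and Markov's inequality, $F_{W,X}(\ln(M/n))<\varepsilon+\eta$ except with probability at most $1/(n\eta)$. Hence
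$$\Pr[T_{W,X}(v)\ge\ln(M/n)]\ge1-\frac1{n\eta}.\tag{12}$$

For each $y$, we have $M^{-1}\sum_we^{\imath(w;y)}=1$. At most a fraction $e^{-t}$ of the messages therefore satisfy $\imath(w;y)>t$. Under any simulated law in (2), the component $\varepsilon\nu_0$ is independent of $W$, so it gives the event $\{\imath\le t\}$ mass at least $\varepsilon(1-e^{-t})$. Under the true law, it follows that
$$\Pr[\imath\le t]\ge\varepsilon(1-e^{-t})-\delta.\tag{13}$$
With $t=\ln n$, this gives $\mathbb EF_{W,X}(\ln n)\ge\varepsilon-\delta-1/n$. Since $F_{W,X}\le1$, we obtain
$$\Pr[T_{W,X}(u)\le\ln n]\ge\eta-1/n.$$

For large $n$, this event meets both the event in (12) and the event that the supremum in (3), with $K=\max\{|u|,|v|\}$, is at most $\eta\sqrt n$. At a common point,
$$\ln M\le2\ln n+(v-u)\sqrt{nV}+\eta\sqrt n.$$
Let $n\to\infty$ and then $\eta\to0$.

*Achievability.* Take a codebook of size $N$ from (F3), and fix $\varepsilon_0\in(\varepsilon-\delta,\varepsilon)$. Put
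$$\gamma=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon_0),\qquad L=\lceil ne^\gamma\rceil,\qquad M=\lfloor N/(nL)\rfloor.$$
Then $\ln M=\sqrt{nV}\,[Q^{-1}(\varepsilon_0)-Q^{-1}(\varepsilon)]+O(\ln n)$.

Draw $M$ disjoint classes of $L$ codewords uniformly at random. To send $w$, transmit a uniformly chosen member of class $w$. The receiver runs the original decoder and reports the class of its output, or an erasure if there is none. This link satisfies (1). Its expected confusion probability is at most $(ML-1)/(N-1)\le1/n$.

Let $m(y)$ be the average of $\varphi_n(y-x)\mathbf 1\{j(x;y)\le\gamma\}$ over all $N$ codewords, and let $m_w(y)$ be the same average over class $w$. Then $m_w\le p_w$ and $\mathbb Em_w=m$. Sampling without replacement gives
$$\operatorname{Var}m_w(y)\le e^\gamma q_P(y)m(y)/L\le q_P(y)m(y)/n.$$
By Cauchy–Schwarz, $\mathbb E\|m_w-m\|_1\le n^{-1/2}$. Fix classes for which the confusion probability plus $M^{-1}\sum_w\|m_w-m\|_1$ is at most $2n^{-1/2}$.

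By (F3), $\int m\to\varepsilon_0$. Put $\nu_0=m/\int m$, so that $\varepsilon\nu_0\ge m$ for large $n$. Let $\nu_w$ be proportional to $(p_w-\varepsilon\nu_0)_+$, a function of mass at least $1-\varepsilon$. The $w$th distance in (2) then equals
$$\int(\varepsilon\nu_0-p_w)_+\le\varepsilon-\int m+\|m-m_w\|_1.$$
Thus $\Delta_\varepsilon\le\varepsilon-\varepsilon_0+o(1)<\delta$ for large $n$. Finally, let $\varepsilon_0$ decrease to $\varepsilon-\delta$ sufficiently slowly. ∎

## Appendix F: Proofs of Lemma 4 and Corollary 1

Write $\mathbb E\|A\|^2=nJ$, which is the Fisher information of $Y$. By (F2),
$$\ln M\ge I(X;Y)\ge-\frac n2\ln J\ge\frac n2(1-J)=\frac12\mathbb E\|Z-A\|^2.$$
Let $f\ge0$ be minus the logarithm of the posterior probability of the sent message. Its gradient in the noise is $Z-A$. If $f$ has mean $\bar f_w$ and variance $\sigma_w^2$ given $W=w$, then (F1) gives $\mathbb E\sigma_W^2\le2\ln M$.

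The indicator of correct decoding has standard deviation at most $1/2$, so
$$(1-\varepsilon)\bar f_w\le\mathbb E[f\,\mathbf 1\{\hat W=W\}\mid W=w]+\sigma_w/2.$$
Conditioning on $Y$ and using $-t\ln t\le1/e$ gives $\mathbb E[f\,\mathbf 1\{\hat W=W\}]\le1/e$. Averaging over $w$ proves Lemma 4.

For the corollary, choose $t$ in (13) with $\varepsilon e^{-t}=(\varepsilon-\delta)/2$. Since $\imath\le\ln M$,
$$\frac{\varepsilon-\delta}2(\ln M-t)\le\mathbb E[\ln M-\imath]=H(W\mid Y)\le\frac{1+\sqrt{\ln M}}{1-\varepsilon}.$$
This bounds $M$. ∎

## Appendix G: Proof of Theorem 3

The sequence is $P$-confined for $P=e^{2R}-1$, and $V(P)=(1-e^{-4R})/2$. For small $\eta>0$, put $v=\Phi^{-1}(\varepsilon+\eta)$, $u=\Phi^{-1}(\varepsilon'-2\eta)$, and
$$\ell=\ln n+(v-u)\sqrt{nV(P)}+\eta\sqrt n.$$
The estimate (12) used only (1). Together with Theorem 1, it gives $T_{w,x}(u)\ge\ln M-\ell$ for all but a vanishing fraction of the messages.

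Let the receiver list all messages of posterior probability at least $e^{-\ell}$. The list has at most $e^\ell$ entries. Each of the messages just described, when sent, is missing from the list with probability at most $\varepsilon'-2\eta$.

Assign independent uniform tag values with $B=\lceil ne^\ell\rceil$. The probability that another list entry shares the sent tag value is at most $1/n$. Fix a tag with this property, and decode to a list entry with the received tag value. By Markov's inequality, all but a vanishing fraction of the messages now have error probability at most $\varepsilon'-\eta$.

For large $n$, the average BLER is thus at most $\varepsilon'$. Some tag value is shared by at least $M/(2B)$ of these good messages, and they form the required subcode. Letting $\eta\to0$ slowly proves (5).

For sharpness, take the codebooks of (F3) and any tags with BLER at most $\varepsilon'$. Let $\mathcal D_w$ be the set of outputs decoded to $w$ under the tag value of $w$. Each $y$ lies in at most $B$ of these sets, so
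$$\Pr\Big[\hat W=W,\ j(X;Y)\le\ln\frac M{nB}\Big]\le\frac1{nB}\sum_w\int_{\mathcal D_w}q_P\le\frac1n.$$
Hence $\Pr[j(X;Y)\le\ln(M/(nB))]\le\varepsilon'+1/n$, and (F3) gives
$$\ln(M/B)\le nR-\sqrt{nV(P)}\,Q^{-1}(\varepsilon')+o(\sqrt n).$$
This is the reverse of (5). The same argument, applied to a subcode without a tag, bounds the size of the subcode. ∎

## Appendix H: Proof of Theorem 4

The case $\rho=0$ is trivial. Let $0<\rho\le1$ and $\alpha=1/(1+\rho)$. We show that the SNR at which $nE_{\rm G}$ equals $E_\mu$ is nondecreasing in $\rho$.

*Step 1: The Gaussian curve.* For $0\le b<1$, define
$$d(b)=\frac12\Big[\rho b+\ln\Big(1-\frac{\rho b}{1+\rho}\Big)\Big],\qquad g(b)=-\frac12\big[\rho b+\ln(1-b)\big].$$
Both functions are nondecreasing. For $g$, this uses $\rho\le1$.

The minimizer in (6) is $\theta=1/(1-b)$, where $b$ is the unique solution of $P=b/(1-b)+\rho b$. Substitution and differentiation of (6) give
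$$E_{\rm G}=\rho g(b)+(1+\rho)d(b),\qquad\partial_\rho E_{\rm G}=g(b)+d(b),\tag{14}$$
$$0<\partial_PE_{\rm G}=\frac\rho{2(\theta+\rho)}\le\frac\rho{2(1+P)}.\tag{15}$$
In particular, $E_{\rm G}(\rho,\cdot)$ is a smooth increasing bijection of $[0,\infty)$, and $E_{\rm G}(\rho,P)\le\rho C(P)$.

*Step 2: The minimizer in (7).* This step is the standard duality for Augustin information [24]. For positive weights $a(x)$ on the support of $\mu$, put
$$\psi(y)=\sum_xa(x)\varphi_n(y-x)^\alpha,\qquad\Lambda(a)=-\ln\int\psi^{1+\rho}.$$
The *tilted law* of $a$ is the joint law with output density $q=e^{\Lambda(a)}\psi^{1+\rho}$ and posterior $\omega(x|y)=a(x)\varphi_n(y-x)^\alpha/\psi(y)$.

Take any $(v_x)$ with $D<\infty$, and let $\bar q$ and $\bar\omega$ be its output density and posterior. Such a channel has finite second moments. Substituting
$$v_x=\bar q\,\bar\omega/\mu,\qquad\ln\varphi_n(y-x)=(1+\rho)\ln(\omega/a)+\ln q-\Lambda(a)$$
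gives
$$D+\rho I(X;\tilde Y)=\Lambda(a)+(1+\rho)\sum_x\mu(x)\ln\frac{a(x)}{\mu(x)}+D(\bar q\|q)+(1+\rho)D(\bar\omega\|\omega\mid\bar q).\tag{16}$$

Maximize $\Lambda(a)$ subject to $\sum_x\mu(x)\ln[a(x)/\mu(x)]=0$. A maximizer exists because $\Lambda(a)\le-(1+\rho)\ln\max_xa(x)$. Since
$$\frac{\partial\Lambda}{\partial\ln a(x)}=-(1+\rho)\int q(y)\omega(x|y)\,dy,$$
the Lagrange condition says that the tilted law of the maximizer has input marginal $\mu$. By (16), this law attains the infimum in (7). Let $D_\rho$ and $I_\rho$ be its values of $D$ and $I(X;\tilde Y)$.

*Step 3: Two entropy bounds.* Under this law, put $\tilde Z=\tilde Y-X$ and $\tilde A=\mathbb E[\tilde Z\mid\tilde Y]$. Differentiation gives
$$\nabla\ln q(\tilde Y)=-\tilde A,\qquad\nabla\ln v_X(\tilde Y)=-\alpha\tilde Z-(1-\alpha)\tilde A.$$
Write $\mathbb E\|\tilde A\|^2=n(1-b)$ and $\mathbb E\|\tilde Z\|^2=nS$. The densities have Gaussian tails, so integration by parts gives $\mathbb E\langle\nabla\ln v_X(\tilde Y),\tilde Z\rangle=-n$. This means $\alpha S+(1-\alpha)(1-b)=1$, that is, $S=1+\rho b$. Since $0<1-b\le S$, we have $0\le b<1$.

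The Fisher information of $q$ is $n(1-b)$. The average Fisher information of the $v_x$ is
$$n\big[\alpha^2S+(1-\alpha^2)(1-b)\big]=n\Big(1-\frac{\rho b}{1+\rho}\Big).$$
With $h$ denoting differential entropy,
$$D_\rho=\tfrac n2(S+\ln2\pi)-h(\tilde Y\mid X),\qquad I_\rho-D_\rho=h(\tilde Y)-\tfrac n2(S+\ln2\pi).$$
Apply (F2) to each $v_x$, followed by Jensen's inequality, and also to $q$. This gives
$$D_\rho\le n\,d(b),\qquad I_\rho-D_\rho\ge n\,g(b).\tag{17}$$

*Step 4: Comparison.* Define $P(\rho)$ by $E_\mu(\rho)=nE_{\rm G}(\rho,P(\rho))$, and let $b^*$ be the corresponding parameter in Step 1. We claim that $D_\rho\le n\,d(b^*)$.

If $b\le b^*$, this follows from the first bound in (17). If $b>b^*$, the second bound and (14) give
$$(1+\rho)D_\rho=E_\mu(\rho)-\rho(I_\rho-D_\rho)\le E_\mu(\rho)-n\rho\,g(b^*)=n(1+\rho)d(b^*).$$
This proves the claim. By (14) again,
$$I_\rho=\frac{E_\mu(\rho)-D_\rho}\rho\ge n[g(b^*)+d(b^*)]=n\,\partial_\rho E_{\rm G}(\rho,P(\rho)).$$

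By (7), $E_\mu$ is finite and concave on $(0,\infty)$. It is therefore locally Lipschitz, with derivative $I_\rho$ almost everywhere. Hence $P(\rho)$ is locally Lipschitz on $(0,1]$, and almost everywhere
$$n\,\partial_PE_{\rm G}\cdot P'(\rho)=I_\rho-n\,\partial_\rho E_{\rm G}\ge0.$$
Thus $P(\rho)$ is nondecreasing.

Finally, (16) with $a=\mu$ shows that $E_\mu(\rho)\ge\Lambda(\mu)$. The right-hand side is the ordinary Gallager function, which vanishes at $\rho=0$ and has slope $I(X;X+Z)$ there [15]. Therefore
$$nC(P(\rho))\ge E_\mu(\rho)/\rho\ge\Lambda(\mu)/\rho\longrightarrow nC(P_\mu)\qquad(\rho\downarrow0).$$
Monotonicity gives $P(\rho)\ge P_\mu$ on $(0,1]$, which is (8). ∎

## Appendix I: Proof of Theorem 5

For $s\ge1$ and $0<\rho\le1$, let $\Lambda_s(\rho)$ be the value of $\Lambda$ for the uniform weights $1/M$ on the scaled codebook $s^{-1/2}\mathcal X$. We first prove
$$\Lambda_s(\rho)\ge nE_{\rm G}(\rho,P/s)-\rho\kappa.\tag{18}$$

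Let $\mu$ be the input marginal of the corresponding tilted law, regarded as a distribution on $\mathcal X$. Write $I(\mu)=nC(P_\mu)$ for its mutual information before scaling. Since $I(\mu)\le\ln M$, we have $P_\mu\le P$. For $X\sim\mu$, the entropy power inequality gives
$$e^{2h(X+\sqrt sZ)/n}\ge2\pi e(1+P_\mu)+2\pi e(s-1).$$
The scaled input therefore has effective SNR at least $P_\mu/s$. Applying (16) to the tilted law and then using Theorem 4,
$$\Lambda_s(\rho)\ge(1+\rho)[\ln M-H(\mu)]+nE_{\rm G}(\rho,P_\mu/s).$$
By (15),
$$nE_{\rm G}(\rho,P/s)-nE_{\rm G}(\rho,P_\mu/s)\le\rho n[C(P)-C(P_\mu)]=\rho[\ln M-I(\mu)].$$
Combining these bounds with $H(\mu)\le\ln M$ gives $\Lambda_s(\rho)\ge nE_{\rm G}(\rho,P/s)-\rho[H(\mu)-I(\mu)]$. Lemma 4, applied with message distribution $\mu$, now proves (18).

*Part (i).* Assign independent uniform tag values, and decode by maximum likelihood among the codewords with the received value. Put $\alpha=1/(1+\rho)$. As in Gallager's argument [15], the probability over tags of an error at $(x,y)$ is at most
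$$\Big(\frac1B\sum_{x'\in\mathcal X}\frac{\varphi_n(y-x')^\alpha}{\varphi_n(y-x)^\alpha}\Big)^\rho.$$
Its average over $(X,Y)$ equals $(M/B)^\rho e^{-\Lambda_1(\rho)}$. Apply (18) and optimize over $\rho$.

*Part (ii).* The left-hand side of (9) equals $e^{-\Lambda_s(1)}$, so (9) follows from (18). Draw $2M'$ codewords $x_i$ independently and uniformly from $\mathcal X$. By Markov's inequality, some draw has at least $M'$ indices $i$ with
$$\sum_{k\ne i}e^{-\|x_i-x_k\|^2/(8s)}\le4M'\Gamma_s<1.$$
These codewords are distinct. Keep $M'$ of them. By the Bhattacharyya bound and $s\ge1$, each has error probability at most $\sum_{k\ne i}e^{-\|x_i-x_k\|^2/8}\le(4M'\Gamma_s)^s$.

*Part (iii).* Take the codebooks of (F3) at SNR $P$, and any tags with $\frac1n\ln(M/B)\to R'$. At least half of the messages lie in tag classes of size at least $M/(2B)$. Each such class is a code of power $P$ and rate at least $R'-o(1)$. Shannon's converse, quoted in Sec. V-B, bounds its average BLER below by $e^{-nE_{\rm r}(R',P)-o(n)}$. ∎
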